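# Classification and Sharp Uniqueness Theorems for Multiparameter Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Summary.** Carlsson and Mémoli characterized a two parameter clustering functor $\mathcal C^*$ on filtered metric spaces by prescribing its values on two point spaces and imposing a separation axiom. We remove both prescriptions and allow any number $k$ of filters. Among functors that commute with reparametrizations of the filters and are correct on one point spaces, we list all those that ignore noise. For $k=1$, every scale invariant functor of this kind, whether or not it ignores noise, converges on dense samples of geodesic spaces to a member of the list. We then show that stability can replace the separation axiom, even if functoriality is required only for injective maps: being $L$-Lipschitz and correct on spaces with at most $n$ points characterizes $\mathcal C^*$ if and only if $L=1$ and $n\ge k+2$. For all other $L$ and $n$ we determine the largest possible deviation from $\mathcal C^*$.

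**Key words:** Hierarchical clustering, single linkage, multiparameter persistence, functoriality, stability.

## 1 Introduction

One way to choose among clustering methods is to write down the properties one wants and ask which methods have them. Kleinberg [14] showed that the answer may be none. For hierarchical methods the situation is better. Single linkage is singled out by the conditions of Jardine and Sibson [13] and by those of Carlsson and Mémoli [5], while other axiom systems admit many solutions [15].

Single linkage can join two dense groups through a thin chain of outliers. The remedy of Wishart [20] and Hartigan [11] is to cluster only those points whose estimated density exceeds a threshold. Later methods differ in what they do with the remaining points. DBSCAN [10] attaches some of them to nearby clusters, and the estimator of [8] uses the components of a union of balls around the dense points.

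In [6], Carlsson and Mémoli vary the scale $\varepsilon$ and the threshold $\sigma$ together. Their input is a finite metric space $X$ with a function $f:X\to\mathbb R$, and their functor $\mathcal C^*$ applies single linkage at scale $\varepsilon$ to $X_\sigma=\{f\le\sigma\}$. Their main theorem says that $\mathcal C^*$ is the only functor which

- **(I)** preserves the underlying sets and maps;
- **(II)** agrees with $\mathcal C^*$ on two point spaces;
- **(III)** keeps the points of $X_\sigma$ apart at $(\varepsilon,\sigma)$ whenever their mutual distances all exceed $\varepsilon$.

They also show that $\mathcal C^*$ is 1-Lipschitz for distances of Gromov–Hausdorff type.

Subsequent work has studied the algebraic structure of the output of $\mathcal C^*$ [2, 4], the stability of related constructions [3, 17, 18], and the extraction of a single partition from multiparameter data [1, 19]. The closest classification results are those of [7], and of [9] for overlapping clusters. They concern spaces without a filter. To our knowledge, the theorem of [6] has remained the strongest characterization for filtered spaces.

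Without a filter, (III) follows from (I) and (II), because a space can be collapsed onto two points across any gap. With a filter this argument breaks down: points outside $X_\sigma$ may fill the gap, and they must be mapped somewhere. In fact (III) is not redundant (Corollary 1). It is also a strong condition, since it prescribes part of the output on spaces of every size.

In this paper we determine what happens without (II) and (III), and what can replace them. We allow $k$ filters throughout.

In Section 3 we keep (II) only for one point spaces, and assume that only the order of the filter values matters. Theorem 1 is a *classification theorem* for those functors under which points outside $X_\sigma$ do not affect other points. For $k=1$, Theorem 2 trades this last assumption for scale invariance and shows that the same list, now with three numerical parameters, contains all limits on dense samples.

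In Section 4 we make no invariance assumptions and use *stability* as an axiom. Theorem 3 shows that an $L$-Lipschitz functor which is correct on spaces with at most $n$ points differs from $\mathcal C^*$ by a relative error of at most
$$\frac{L-1}{\lfloor (n-2)/k\rfloor+1-L},$$
provided the denominator is positive. The bound is optimal, and no bound exists otherwise. Finally, Proposition 1 recovers the theorem of [6], with (III) required only on one explicit family of spaces.

The use of two point spaces and chains comes from [5, 6, 7]. Invariance under monotone reparametrization, and the resulting reduction to one level at a time, adapt ideas developed for dissimilarities in [12, 13].

## 2 Notation and Terminology

Fix $k\ge1$ and let $[k]=\{1,\dots,k\}$. Vectors are ordered coordinatewise, $\mathbf 1$ is a vector of ones, and $t_+=\max(t,0)$. The parameter space $\mathbb P=[0,\infty)\times\mathbb R^k$ carries the $\ell^\infty$ metric.

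A *filtered space* is a nonempty finite metric space $(X,d)$ with a map $f:X\to\mathbb R^k$. We write $X_\sigma=\{x:f(x)\le\sigma\}$, and $\operatorname{sep}X$ for the least distance between distinct points. For $x,x'\in A\subseteq X$ let
$$\mathrm{sl}_A(x,x')=\min\Big\{\max_j d(x_j,x_{j+1}) : x=x_0,\dots,x_m=x'\text{ in }A,\ m\ge1\Big\}.$$
The morphisms of the category $\underline{\mathcal M}^{gen}$ are the 1-Lipschitz maps $\phi:X\to Y$ with $f_Y\circ\phi\le f_X$. As in [7], $\underline{\mathcal M}^{inj}$ is the subcategory of injective morphisms.

A *persistent structure* on $X$ assigns to each pair $x,x'$ a closed, upward closed set $Q(x,x')=Q(x',x)\subseteq\mathbb P$, with $Q(x,x')\cap Q(x',x'')\subseteq Q(x,x'')$. This is the notion of [6], with symmetry made explicit. It describes a partition of a subset of $X$ at each point of $\mathbb P$.

A *clustering functor* $\mathcal C$ on either category assigns a persistent structure $Q_X$ to each $X$, so that $Q_X(x,x')\subseteq Q_Y(\phi x,\phi x')$ for every morphism $\phi$. Thus (I) is part of the definition. The functor $\mathcal C^*$ is given by
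$$Q^*_X(x,x')=\{(\varepsilon,\sigma): x,x'\in X_\sigma,\ \mathrm{sl}_{X_\sigma}(x,x')\le\varepsilon\}.$$
We call $\mathcal C$ *$n$-exact* if $Q_X=Q_X^*$ whenever $|X|\le n$. On $\underline{\mathcal M}^{gen}$, condition (II) is equivalent to 2-exactness, since a point is a retract of a two point space.

## 3 Multiparameter Clustering Functors: a Classification Theorem

In this section all functors are defined on $\underline{\mathcal M}^{gen}$.

**Definition 1.** *A clustering functor*

1. *is* ordinal *if, whenever $g=(g_1,\dots,g_k)$ acts on the coordinates of $\mathbb R^k$ by increasing homeomorphisms, replacing $f$ by $g\circ f$ transforms each $Q_X(x,x')$ by $(\varepsilon,\sigma)\mapsto(\varepsilon,g(\sigma))$;*
2. *is* scale invariant *if replacing $d$ by $td$, for $t>0$, transforms each $Q_X(x,x')$ by $(\varepsilon,\sigma)\mapsto(t\varepsilon,\sigma)$;*
3. ignores noise *if deleting a point outside $X_\sigma\cup\{x,x'\}$ never changes whether $(\varepsilon,\sigma)\in Q_X(x,x')$.*

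None of these conditions prescribes a cluster. The first lets us work at one level $\sigma$ at a time, as we now explain.

A *typed space* is a nonempty finite metric space in which each point has a type $\tau(x)\subseteq[k]$. The points of type $[k]$ form the *core* $S$, and the others are *noise*. Morphisms are 1-Lipschitz maps with $\tau(\phi x)\supseteq\tau(x)$. A filtered space and a level $\sigma$ give a typed space $X[\sigma]$, with $\tau(x)=\{i:f_i(x)\le\sigma_i\}$ and core $X_\sigma$. Every typed space arises in this way.

A *merge rule* assigns to each typed space a symmetric function $u_X:X\times X\to[0,\infty]$ such that:

- $u_X(x,x'')\le\max(u_X(x,x'),u_X(x',x''))$;
- $u_Y(\phi x,\phi x')\le u_X(x,x')$ for every morphism $\phi:X\to Y$;
- on a one point space, $u=0$ if the point is in the core and $u=\infty$ otherwise.

**Lemma 1.** *The formula $Q_X(x,x')=\{(\varepsilon,\sigma):u_{X[\sigma]}(x,x')\le\varepsilon\}$ gives a bijection between merge rules and ordinal 1-exact clustering functors.*

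*Proof.* Let $u$ be a merge rule. The identity $X[\sigma']\to X[\sigma]$ is a morphism when $\sigma'\le\sigma$, and also when $\sigma'$ is sufficiently close to $\sigma$. Hence $Q_X(x,x')$ is upward closed and closed. The other properties are immediate.

Conversely, let $\mathcal C$ be ordinal and 1-exact. Let $\phi:X[\sigma]\to Y[\sigma']$ be a morphism of typed spaces, and let $\eta>0$. Since $X$ is finite, there are increasing homeomorphisms $g_i$ such that $g_i(\sigma_i)=\sigma_i'+\eta$, that $g_i(f_{X,i}(y))\ge\sigma'_i$ for all $y\in X$, and that $g_i(f_{X,i}(y))\ge\max f_{Y,i}$ whenever $f_{X,i}(y)>\sigma_i$. Then $\phi:(X,d,g\circ f_X)\to Y$ is a morphism of filtered spaces. Therefore $(\varepsilon,\sigma)\in Q_X(x,x')$ implies $(\varepsilon,\sigma'+\eta\mathbf 1)\in Q_Y(\phi x,\phi x')$, and we may let $\eta\to0$.

So $\inf\{\varepsilon:(\varepsilon,\sigma)\in Q_X(x,x')\}$ does not increase under morphisms of typed spaces. In particular it depends only on $X[\sigma]$. It is attained when finite, and it is the required merge rule. ∎

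**Definition 2.** *A* profile *consists of nondecreasing functions $a_I,b_I$ (for $I\subsetneq[k]$) and $c$, from $[0,\infty)$ to $[0,\infty]$ and vanishing at $0$, such that*
$$a_I\le b_I,\qquad c(2\ell)\le b_I(\ell),\qquad a_J\le a_I\ \text{ and }\ b_J\le b_I\ \text{ for } I\subseteq J.$$

Let $X$ be a typed space with nonempty core $S$. For $x\in X$ let $\ell(x)=d(x,S)$, and choose a nearest core point $\hat x$. Put $A(x)=a_{\tau(x)}(\ell(x))$ and $B(x)=b_{\tau(x)}(\ell(x))$ for noise points, and $A=B=0$ on $S$. Define
$$u_X(x,x)=A(x),\qquad u_X(x,x')=\max\big\{B(x),\ c(\mathrm{sl}_S(\hat x,\hat x')),\ B(x')\big\}\quad(x\ne x').\tag{1}$$
If $S=\varnothing$, put $u_X=\infty$. Thus $a$ says when a noise point appears, $b$ says when it joins its nearest core point, and $c$ says when core points merge.

**Theorem 1.** *Formula (1) gives a bijection between profiles and ordinal 1-exact clustering functors that ignore noise.*

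*Proof.* **(1) A profile gives such a functor.** Let $\phi:X\to Y$ be a morphism of typed spaces, where $X$ has nonempty core. Then $A(\phi x)\le A(x)$ and $B(\phi x)\le B(x)$. If $\phi x=\phi x'$, we get $u_Y(\phi x,\phi x')\le A(x)\le u_X(x,x')$.

Suppose that $\phi x\ne\phi x'$. The core points $\widehat{\phi x}$ and $\phi\hat x$ are at distance at most $2\ell(x)$, so
$$\mathrm{sl}_{S_Y}(\widehat{\phi x},\widehat{\phi x'})\le\max\{2\ell(x),\ \mathrm{sl}_{S_X}(\hat x,\hat x'),\ 2\ell(x')\}.$$
Since $c(2\ell(x))\le B(x)$, and likewise for $x'$, we again get $u_Y(\phi x,\phi x')\le u_X(x,x')$. Applied to the identity map, this also shows that (1) does not depend on the choice of nearest points.

The strong triangle inequality follows from that of $\mathrm{sl}_S$ and from $A\le B$. So $u$ is a merge rule. It ignores noise, and its values on two point spaces return the profile.

**(2) Such a functor gives a profile.** Let $u$ be its merge rule. On the space consisting of a core point $s$ and a point $y$ of type $I$ at distance $\ell>0$, put $a_I(\ell)=u(y,y)$ and $b_I(\ell)=u(s,y)$. Let $c(\ell)$ be the value of $u$ on a space of two core points at distance $\ell$.

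Functoriality gives monotonicity in $\ell$ and in $I$, and the strong triangle inequality gives $a_I\le b_I$. In $\{0,\ell,2\ell\}\subset\mathbb R$, with core endpoints and midpoint of type $I$, we have $u(0,2\ell)\le b_I(\ell)$. Deleting the midpoint gives $c(2\ell)\le b_I(\ell)$.

It remains to show that $u$ satisfies (1).

**(3) The diagonal and the core.** If $S=\varnothing$, deleting all points but $x$ gives $u_X(x,x)=\infty$, and hence $u_X(x,x')=\infty$ for all $x'$. Assume from now on that $S\ne\varnothing$. For $x\in S$, the inclusion of $\{x\}$ gives $u_X(x,x)=0$. For a noise point $x$, the space $S\cup\{x\}$ retracts onto $\{\hat x,x\}$, so $u_X(x,x)=A(x)$.

Let $s\ne s'$ be core points, and let $\delta=\mathrm{sl}_S(s,s')$. An optimal chain gives $u_X(s,s')\le c(\delta)$. The set $\{y\in S:\mathrm{sl}_S(s,y)<\delta\}$ lies at distance at least $\delta$ from the rest of $S$. Deleting the noise and collapsing these two sets to points at distance $\delta$ gives the reverse inequality. Hence
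$$u_X(s,s')=c(\mathrm{sl}_S(s,s')).\tag{2}$$

**(4) A noise point joins nothing before it joins the core.** Let $x$ be noise of type $I$, and let $x'\ne x$. Put $\ell=\ell(x)$ and $e=u_X(x,x')$. We claim that $b_I(\ell)\le e$. We may assume that $X=S\cup\{x,x'\}$.

The function $g(y)=(\ell-d(x,y))_+$ is 1-Lipschitz and vanishes on $S$. It has $g(x)=\ell$ and $t:=g(x')<\ell$. If $t=0$, then $g$ is a morphism to the space defining $b_I(\ell)$, and the claim follows.

If $t>0$, then $x'$ is noise. Let $w=(\ell-t)/2$, and give the points of $Y=\{0,t,\ell-w,\ell\}$ the types $[k],\tau(x'),I,I$. Both $g$ and $\min(g,\ell-w)$ are morphisms $X\to Y$. Thus $u_Y(\ell,t)\le e$ and $u_Y(\ell-w,t)\le e$, so $u_Y(\ell,\ell-w)\le e$. This remains true after deleting $t$.

Now let $p_j=(\ell-jw)_+$ and $P=\{p_j:j\ge0\}$, with core $\{0\}$ and all other points of type $I$. For each $j$, the map $z\mapsto(z-jw)_+$ is a morphism $Y\setminus\{t\}\to P$. So $u_P(p_j,p_{j+1})\le e$ for all $j$, and therefore $u_P(\ell,0)\le e$. Deleting the intermediate points proves the claim.

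**(5) Conclusion.** The inclusion of $\{\hat x,x\}$ gives $u_X(x,\hat x)\le B(x)$. Together with (2), this proves "$\le$" in (1). Conversely, for $x\ne x'$, step (4) gives $B(x),B(x')\le u_X(x,x')$. Hence also
$$c(\mathrm{sl}_S(\hat x,\hat x'))=u_X(\hat x,\hat x')\le\max\{B(x),u_X(x,x'),B(x')\}=u_X(x,x').\qquad∎$$

*Example 1.* The functor $\mathcal C^*$ has $c(\ell)=\ell$ and $a_I(\ell)=b_I(\ell)=\infty$ for $\ell>0$. For Euclidean data, the profile $a_I(\ell)=b_I(\ell)=\ell$, $c(\ell)=\ell/2$ groups points by the components of the union of closed $\varepsilon$-balls around $X_\sigma$, as in [8]. The border rule of DBSCAN, for a given core, would have $b_I(\ell)=c(\ell)=\ell$. This violates $c(2\ell)\le b_I(\ell)$, which reflects the familiar ambiguity in assigning border points.

Not every ordinal functor ignores noise.

*Example 2.* Let $0\le\lambda\le1$ and $\mu\ge0$. Let $S^i$ be the set of points whose type contains $[k]\setminus\{i\}$. For core points put
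$$W(x,x')=\min\Big\{d(x,x'),\ \lambda\, d(x,x')+\mu\max_i\mathrm{sl}_{S^i}(x,x')\Big\}.$$
Let $u(x,x')$ be the minimum, over chains in $S$ from $x$ to $x'$, of the largest value of $W$ on a step. Put $u(x,x')=\infty$ if $x$ or $x'$ is noise. Morphisms preserve $S$ and each $S^i$, so this is a merge rule. We denote the resulting ordinal, scale invariant functor by $\mathcal C^{\lambda,\mu}$. Note that $\mathcal C^{1,0}=\mathcal C^*$.

With one filter, the influence of noise becomes uniform on dense samples. Let $\rho(X)$ be the infimum of those $\rho$ for which any $y,y'\in X$ admit a map $\omega:[0,1]\to X$ with $\omega(0)=y$, $\omega(1)=y'$ and
$$d(\omega(s),\omega(t))\le|s-t|\,d(y,y')+\rho .$$
If $X$ is $\delta$-dense in a geodesic space, then $\rho(X)\le2\delta$. We use the convention $\infty\cdot0=0$.

**Theorem 2.** *Let $k=1$, and let $u$ be the merge rule of any ordinal, scale invariant, 1-exact clustering functor. There are unique $\alpha,\beta,\gamma\in[0,\infty]$, with $\alpha\le\beta$ and $2\gamma\le\beta$, such that the rule $\bar u$ of the profile $(a,b,c)(\ell)=(\alpha\ell,\beta\ell,\gamma\ell)$ has the following property. For every $\eta>0$ there is $K<\infty$ such that, for all typed spaces $X$,*
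$$\bar u_X\ \le\ u_X\ \le\ \bar u_X+\eta\operatorname{diam}X+K\rho(X).\tag{3}$$

In particular, along samples that become dense in a compact geodesic space, the error tends to zero uniformly in the filter, the level and the pair of points.

*Proof.* **(1) Construction of $\bar u$.** An *extension* of $X$ is a typed space containing $X$ whose additional points are noise. Define
$$\bar u_X(x,x')=\inf\{u_Y(x,x'):Y\text{ an extension of }X\}.$$
Then $\bar u\le u$. Every finite metric space embeds isometrically in some $E=(\mathbb R^N,\ell^\infty)$. By McShane's theorem [16], a real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space. The same therefore holds for maps into $E$.

Let $\phi:X\to X'\subset E$ be a morphism and let $Y$ be an extension of $X$. Extend $\phi$ to a 1-Lipschitz map $\psi:Y\to E$. Since $k=1$, noise has empty type, so $\psi$ is a morphism into the extension $X'\cup\psi(Y)$ of $X'$. Thus $\bar u$ does not increase under morphisms.

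Taking $\phi$ to be the identity shows that for $X\subset E$ it suffices to use extensions inside $E$. These are closed under finite unions, so $\bar u$ satisfies the strong triangle inequality. If $y\in X$ is noise, any such extension of $X\setminus\{y\}$ can be enlarged to contain $y$, so $\bar u$ ignores noise. An extension of a single noise point maps onto that point, so $\bar u$ has the right values on one point spaces.

By Theorem 1, $\bar u$ comes from a profile. Scale invariance makes this profile linear, with slopes $\alpha\le\beta$ and $2\gamma\le\beta$.

**(2) The upper bound.** We may assume that $S\ne\varnothing$. We show that, for a suitable $K$ and with $\Delta=\eta\operatorname{diam}X+K\rho(X)$,
$$u_X(y,y)\le\alpha\, d(s,y)+\Delta,\quad u_X(s,y)\le\beta\, d(s,y)+\Delta,\quad u_X(s,s')\le\gamma\, d(s,s')+\Delta\tag{4}$$
for all $s,s'\in S$ and $y\in X$. The upper bound in (3) then follows from (1) and the strong triangle inequality.

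Consider the second inequality, which is trivial if $\beta=\infty$. Otherwise, the space $\{0,1\}$ with core $\{0\}$ has an extension $P\subset\mathbb R$ with $u_P(0,1)\le\beta+\eta$. After truncation we may assume $P\subset[0,1]$. Take $\rho>\rho(X)$ and a map $\omega$ from $s$ to $y$ as above. Its restriction to $P$ is a morphism once the metric of $P$ is multiplied by $d(s,y)+\rho/\operatorname{sep}P$. Hence
$$u_X(s,y)\le(\beta+\eta)\big(d(s,y)+\rho/\operatorname{sep}P\big).$$
So any $K\ge(\beta+\eta)/\operatorname{sep}P$ works, and $P$ does not depend on $X$. The same argument proves the first inequality, using $u_P(1,1)$, and the third, using the core $\{0,1\}$.

**(3) Uniqueness.** The grid $G_N=\{0,\frac1N,\dots,1\}$ has $\rho(G_N)\le1/N$. With core $\{0\}$, (3) forces $\alpha=\lim u_{G_N}(1,1)$ and $\beta=\lim u_{G_N}(0,1)$. With core $\{0,1\}$, it forces $\gamma=\lim u_{G_N}(0,1)$. ∎

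**Corollary 1.** *If the functor in Theorem 2 also satisfies (II), then its limit is $\mathcal C^*$ with all distances multiplied by a constant $\gamma\in[0,1]$. Every such $\gamma$ occurs. In particular, (III) does not follow from (I) and (II).*

*Proof.* In $G_N$ with core $\{0\}$, collapse all points except $1$ to a core point at distance $1/N$ from it. By (II), $u_{G_N}(1,1)=\infty$, so $\alpha=\beta=\infty$. With core $\{0,1\}$, (II) gives $u_{G_N}(0,1)\le1$, so $\gamma\le1$. Conversely, $\mathcal C^{\gamma,1}$ satisfies (II) and has $u_{G_N}(0,1)=\min(1,\gamma+1/N)$. ∎

*Remark 1.* Theorem 2 fails for $k\ge2$. Take $u=\mathrm{sl}_{S^1}$ on core pairs and $u=\infty$ otherwise. On $G_N$ with core $\{0,1\}$, the value $u(0,1)$ is $1/N$ if the interior points have type $[k]\setminus\{1\}$, and $1$ if they have empty type. A rule that ignores noise cannot approximate both.

## 4 Metric Stability as an Axiom: a Sharp Characterization Theorem

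We use the distances of [6]. A *correspondence* is a set $R\subseteq X\times Y$ that projects onto both factors. Its *cost* is the largest of the numbers $|d_X(x,x')-d_Y(y,y')|$ and $\|f_X(x)-f_Y(y)\|_\infty$, for $(x,y),(x',y')\in R$. Let $\mathbf D(X,Y)$ be the least cost of a correspondence, and let
$$d_{\mathcal Q}(Q_X,Q_Y)=\min_R\ \max_{(x,y),(x',y')\in R}d_{\mathcal H}\big(Q_X(x,x'),Q_Y(y,y')\big).$$
Here $d_{\mathcal H}$ is the Hausdorff distance. For closed, upward closed sets, $d_{\mathcal H}(U,V)\le t$ means that $U+t\mathbf 1\subseteq V$ and $V+t\mathbf 1\subseteq U$.

**Definition 3.** *A clustering functor is* $L$-stable *if $d_{\mathcal Q}(Q_X,Q_Y)\le L\,\mathbf D(X,Y)$ for all $X,Y$.*

The optimal correspondences on the two sides are not assumed to be related.

*Example 3.* The functor $\mathcal C^{\lambda,\mu}$ is $L$-stable for $L=\max(1,\lambda+\mu)$. Indeed, let $R$ have cost $t$. If $(x,y)\in R$, the type of $y$ in $Y[\sigma+t\mathbf 1]$ contains the type of $x$ in $X[\sigma]$. Transporting chains through $R$ increases $d$ and each $\mathrm{sl}_{S^i}$ by at most $t$, and hence increases $W$ and $u$ by at most $Lt$. So
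$$Q_X(x,x')+Lt\mathbf 1\subseteq Q_Y(y,y')\qquad\text{for }(x,y),(x',y')\in R,\tag{5}$$
and symmetrically. For $\mathcal C^*$, with $L=1$, this is the stability theorem of [6].

**Theorem 3.** *Let $n\ge2$, $L\ge1$ and $r=\lfloor(n-2)/k\rfloor$.*

*(a) Suppose that $L<r+1$, and put $\theta=\dfrac{L-1}{r+1-L}$. Every $L$-stable, $n$-exact clustering functor on $\underline{\mathcal M}^{inj}$ satisfies $Q_X^*(x,x')\subseteq Q_X(x,x')$ and*
$$(\varepsilon,\sigma)\in Q_X(x,x')\ \Longrightarrow\ (\varepsilon,\sigma)+\theta\varepsilon\mathbf 1\in Q_X^*(x,x').\tag{6}$$

*(b) This constant is optimal, and if $L\ge r+1$ then no finite constant works in (6). Both assertions hold even among ordinal, scale invariant functors on $\underline{\mathcal M}^{gen}$.*

The optimal constant is zero exactly when $L=1$ and $r\ge1$. This gives the following uniqueness theorem.

**Corollary 2.** *For $n\ge2$ and $L\ge1$, the functor $\mathcal C^*$ is the only $L$-stable, $n$-exact clustering functor if and only if $L=1$ and $n\ge k+2$. This holds on both $\underline{\mathcal M}^{inj}$ and $\underline{\mathcal M}^{gen}$.*

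In the setting of [6], therefore, stability and the values on spaces with at most three points determine $\mathcal C^*$.

The proof uses three lemmas. The first recovers functoriality for non-injective maps with small targets.

**Lemma 2.** *Let $\mathcal C$ be $n$-exact, with $n\ge2$. Suppose that it is either a functor on $\underline{\mathcal M}^{gen}$ or an $L$-stable functor on $\underline{\mathcal M}^{inj}$. Then:*

1. *$Q_X^*(x,y)\subseteq Q_X(x,y)$.*
2. *If $\phi:X\to T$ is a morphism of $\underline{\mathcal M}^{gen}$ and $|T|\le n$, then $Q_X(x,y)\subseteq Q_T^*(\phi x,\phi y)$.*
3. *If $(\varepsilon,\sigma)\in Q_X(x,y)$, then $x,y\in X_\sigma$. If moreover $x\ne y$, then $\varepsilon\ge\operatorname{sep}X$.*

*Proof.* For 1, apply functoriality to the inclusion of each step of a chain, and use transitivity.

Part 2 is immediate on $\underline{\mathcal M}^{gen}$, so consider the other case. Replacing $T$ by $\phi(X)$, we may assume that $\phi$ is onto. For $0<t\le1$, let $X(t)$ be the set $X$ with metric $t\,d_X+(1-t)\,d_T\circ(\phi,\phi)$ and filter $tf_X+(1-t)f_T\circ\phi$. The identity $X\to X(t)$ is an injective morphism. The graph of $\phi$ is a correspondence between $X(t)$ and $T$ of cost $\kappa t$, for a constant $\kappa$.

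There are only finitely many correspondences between $X$ and $T$. By stability, there are one correspondence $R$ and a sequence $t_j\to0$ such that
$$Q_{X(t_j)}(x,y)+L\kappa t_j\mathbf 1\subseteq Q_T^*(v,w)\qquad\text{for }(x,v),(y,w)\in R.$$
The set $Q_{X(t_j)}(x,y)$ contains $Q_X(x,y)$. By part 1 and (5), it also contains $Q_T^*(\phi x,\phi y)+\kappa t_j\mathbf 1$. Letting $j\to\infty$ gives
$$Q_X(x,y)\cup Q^*_T(\phi x,\phi y)\subseteq Q_T^*(v,w).\tag{7}$$
If $\phi x=\phi y$, the left side contains a point with $\varepsilon=0$, which forces $v=w$. So $R$ is the graph of $\pi\circ\phi$ for some map $\pi:T\to T$. This map is onto, and hence a permutation. By (7), $Q_T^*(v,w)\subseteq Q_T^*(\pi v,\pi w)$ for all $v,w\in T$. Since $\pi$ has finite order, these inclusions are equalities, and (7) now gives part 2.

For 3, we may assume $|X|\ge2$. Take a two point space $\{p,q\}$ with distance $\operatorname{sep}X$, with $f(p)=f(x)$, and with $f(q)$ the coordinatewise minimum of $f$ on $X$. Send $x$ to $p$ and all other points to $q$, and apply part 2. Then exchange the roles of $x$ and $y$. ∎

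Let $X^t$ be obtained from $X$ by adding $t\ge0$ to all nonzero distances and to all coordinates of the filter. The next lemma shows that along this path, stability holds for the identity correspondence.

**Lemma 3.** *If $\mathcal C$ is an $L$-stable, 2-exact functor on $\underline{\mathcal M}^{inj}$, then $Q_X(x,x')+Lt\mathbf 1\subseteq Q_{X^t}(x,x')$.*

*Proof.* We may assume $|X|\ge2$. Fix $v\in Q_X(x,x')$, and for $y,z\in X$ put
$$g_{yz}(t)=\min\{\xi\ge0: v+\xi\mathbf 1\in Q_{X^t}(y,z)\}.$$
This is finite by Lemma 2(1). It is nondecreasing in $t$, because the identity $X^t\to X^s$ is a morphism for $s\le t$. Since $g_{xx'}(0)=0$, it suffices to show that each $g_{yz}$ is $L$-Lipschitz.

Suppose that $L|t-s|<\operatorname{sep}X$. Stability gives a correspondence $R$ under which the sets of $Q_{X^s}$ and $Q_{X^t}$ are within Hausdorff distance $L|t-s|$. Let $(y,z),(y,z')\in R$. The set $Q_{X^s}(y,y)$ contains a point with $\varepsilon=0$, so $Q_{X^t}(z,z')$ contains a point with $\varepsilon<\operatorname{sep}X$. Lemma 2(3) gives $z=z'$. By symmetry, $R$ is the graph of a permutation $\pi$, and
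$$|g_{yz}(s)-g_{\pi y,\pi z}(t)|\le L|t-s|.$$

Let $H_1(t)\le H_2(t)\le\cdots$ be the $|X|^2$ numbers $g_{yz}(t)$ in increasing order. By the last inequality, each $H_j$ is $L$-Lipschitz locally, and hence globally. So $\sum g_{yz}=\sum H_j$ is continuous. Since every $g_{yz}$ is nondecreasing, every $g_{yz}$ is continuous.

Now fix $s$. For $t$ near $s$, continuity shows that any index $j$ with $g_{yz}(t)=H_j(t)$ also has $g_{yz}(s)=H_j(s)$. Thus $|g_{yz}(t)-g_{yz}(s)|\le L|t-s|$ for $t$ near $s$. As this holds at every $s\in[0,\infty)$, the function $g_{yz}$ is $L$-Lipschitz. ∎

We now describe the test spaces.

**Definition 4.** *Let $r\ge1$ and $h>0$, and let $m,M\in\mathbb R^k$ satisfy $m_i<M_i$ for all $i$. The* bridge *$\Lambda$ with $r$ rungs and step $h$ has $kr+2$ points: $p$ at position $0$, $q$ at position $(r+1)h$, and $z_{ij}$ at position $jh$ for $i\in[k]$ and $1\le j\le r$. The distance between distinct points is the larger of $h$ and the absolute difference of their positions. The filter has $f(p)=f(q)=m$, and $f(z_{ij})$ is $m$ with its $i$-th coordinate replaced by $M_i$.*

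**Lemma 4.** *Let $r\ge1$ and $h>0$. Suppose that $x,x'\in X_\sigma$ and $(rh,\sigma)\notin Q_X^*(x,x')$. Then there are a bridge $\Lambda$ with $r$ rungs, step $h$ and $\Lambda_\sigma=\{p,q\}$, and a map $\phi:X\to\Lambda$, such that*
$$\phi x=p,\qquad\phi x'=q,\qquad f_\Lambda\circ\phi\le f_X,\qquad d_\Lambda(\phi y,\phi y')\le d_X(y,y')+h.$$

*Proof.* Let $m_i=\min_X f_i$, so that $m\le\sigma$. Choose $M_i>\sigma_i$ no larger than any value of $f_i$ that exceeds $\sigma_i$. Then $\Lambda_\sigma=\{p,q\}$.

Let $U=\{y\in X_\sigma:\mathrm{sl}_{X_\sigma}(x,y)\le rh\}$ and $g(y)=\min(d(y,U),rh)$. The function $g$ is 1-Lipschitz. It vanishes exactly on $U$, and it equals $rh$ on $X_\sigma\setminus U$, which contains $x'$.

Send $U$ to $p$ and $X_\sigma\setminus U$ to $q$. For $y\notin X_\sigma$, choose $i$ with $f_i(y)>\sigma_i$, and send $y$ to $z_{ij}$ with $j=\lceil g(y)/h\rceil$. The filter inequality holds by the choice of $m$ and $M$. In all cases the position of $\phi y$ lies in $[g(y),g(y)+h]$, which gives the distance inequality. ∎

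*Proof of Theorem 3.* **(a)** The inclusion $Q^*\subseteq Q$ is Lemma 2(1). Note that $r\ge1$, since $1\le L<r+1$. Let $(\varepsilon,\sigma)\in Q_X(x,x')$, so that $x,x'\in X_\sigma$. With $h_0=\varepsilon/(r+1-L)$ we have
$$(\varepsilon,\sigma)+\theta\varepsilon\mathbf 1=\big(rh_0,\ \sigma+(L-1)h_0\mathbf 1\big).$$
Suppose that this point is not in the closed set $Q_X^*(x,x')$. Then for some $h>h_0$ we have $(rh,\sigma')\notin Q^*_X(x,x')$, where $\sigma'=\sigma+(L-1)h\mathbf 1$.

Apply Lemma 4 at level $\sigma'$. Let $\Lambda^+$ be the resulting bridge with $h\mathbf 1$ added to its filter and its metric unchanged. Then $\phi:X^h\to\Lambda^+$ is a morphism of $\underline{\mathcal M}^{gen}$, and $|\Lambda^+|=kr+2\le n$. Lemmas 3 and 2(2) give
$$(\varepsilon+Lh,\ \sigma+Lh\mathbf 1)\in Q_{X^h}(x,x')\subseteq Q^*_{\Lambda^+}(p,q).$$
The sublevel set of $\Lambda^+$ at $\sigma+Lh\mathbf 1$ is $\Lambda_{\sigma'}=\{p,q\}$. Hence $\varepsilon+Lh\ge(r+1)h$. This says that $h\le h_0$, a contradiction.

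**(b)** Put $\lambda=(r+1-L)/r=1/(1+\theta)$ if $L<r+1$, and $\lambda=0$ otherwise. Put $\mu=(r+1)(1-\lambda)$. Then $\lambda+\mu=\min(L,r+1)$, so $\mathcal C^{\lambda,\mu}$ is $L$-stable by Example 3.

To check $n$-exactness, let $x\ne x'$ be core points of a typed space with at most $n$ points. There are at most $n-2<k(r+1)$ noise points. The sets $S^i\setminus S$ are disjoint, so one of them has at most $r$ elements. Take an optimal chain without repetitions in that $S^i$, and remove its noise points. This gives $\mathrm{sl}_S(x,x')\le(r+1)\,\mathrm{sl}_{S^i}(x,x')$. Therefore
$$\mathrm{sl}_S=\lambda\,\mathrm{sl}_S+(1-\lambda)\,\mathrm{sl}_S\le\lambda d+\mu\max_i\mathrm{sl}_{S^i}.$$
So $\mathrm{sl}_S\le W\le d$ on the core. Minimizing over chains gives $u=\mathrm{sl}_S$, as required.

Finally, suppose that $\mathcal C^{\lambda,\mu}$ satisfies (6) with a constant $\theta'\ge0$. Let $\varepsilon_N=\lambda+\mu/(N+1)$. Take the bridge with $N$ rungs, step $1/(N+1)$, $m=0$ and all $M_i>\theta'\varepsilon_N$. Then $(\varepsilon_N,0)\in Q_\Lambda(p,q)$. The sublevel set at $\theta'\varepsilon_N\mathbf 1$ is $\{p,q\}$, so (6) forces $(1+\theta')\varepsilon_N\ge1$. Letting $N\to\infty$ gives $(1+\theta')\lambda\ge1$. This means $\theta'\ge\theta$ if $L<r+1$, and it is impossible otherwise. ∎

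*Remark 2.* Functoriality cannot be dropped from Corollary 2. Let $e(X)=\inf\{\mathbf D(X,T):|T|\le n\}$. This function is 1-Lipschitz, and $e(X)\ge\operatorname{sep}X>0$ when $|X|>n$. Intersecting each $Q^*_X(x,x')$ with $\{\varepsilon\ge e(X)\}$ therefore gives a 1-stable, $n$-exact assignment different from $\mathcal C^*$.

We end by returning to the theorem of [6], which is contained in the case $k=1$ of the following statement.

**Proposition 1.** *Let $\mathcal C$ be a clustering functor on $\underline{\mathcal M}^{gen}$ that satisfies (II), and that satisfies (III) for the pair $p,q$ in each bridge. Then $\mathcal C=\mathcal C^*$.*

*Proof.* By Lemma 2, it suffices to rule out a point $(\varepsilon,\sigma)\in Q_X(x,x')\setminus Q^*_X(x,x')$ with $x,x'\in X_\sigma$. Choose $\delta>\varepsilon$ with $(\delta,\sigma)\notin Q^*_X(x,x')$, and choose $\kappa<1$ with $\kappa\delta>\varepsilon$. Take $r$ so large that $h=\delta/r$ satisfies $\kappa h\le(1-\kappa)\operatorname{sep}X$.

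Once the metric of the bridge in Lemma 4 is multiplied by $\kappa$, the map $\phi$ becomes a morphism. So $p$ and $q$ are joined at $(\varepsilon,\sigma)$. But they form the whole sublevel set, and their distance is $\kappa(r+1)h>\varepsilon$. This contradicts (III). ∎

By Theorem 3(b), no family of spaces of bounded size can replace the bridges in this proposition.
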